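# Hamming Search with Noisy Queries: Uniform Codes Are the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hash-based search on binary codes is usually analyzed for uniformly distributed codes, although real codes are far from uniform. We show that, for noisy queries, this assumption can be dropped with no loss in the exponent. The database is any collection of $n$ codes of $m\log_2 n$ bits. The query is a random database code with a random set of bits flipped, and we ask for fast retrieval whenever few codes are as close to it as its source. First, multi-index hashing with a rebalanced probing order is always exact, uses linear storage, and has expected cost $n^{1-1/m+o(1)}$, which is its cost for nearest neighbor search on uniform codes. Second, we determine the whole trade-off between storage and query time for hashing schemes. One trained index attains, on every database, the exponents that are optimal for nearest neighbor search on uniform codes.

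## 1 Introduction

Short binary codes make it possible to search very large collections with hash tables. The multi-index hashing method of Norouzi, Punjani and Fleet [1] splits each $q$-bit code into $m$ substrings of $s=q/m$ bits and indexes each substring separately. For $n$ uniformly distributed codes and a search radius $r\le q/2$, they bound the expected number of lookups and candidate tests by

$$
m\left(1+\frac{n}{2^{s}}\right)2^{sH(r/q)},\tag{1}
$$

where $H$ is the binary entropy.

Real codes are clustered and their bits are correlated. This has two opposing effects. Buckets become overloaded, which slows the search, and neighbors come closer, which speeds it up. The authors of [1] suggest that uniform codes are a comparatively expensive case, and they leave open an analysis under realistic assumptions on the codes.

This paper shows that no assumption on the codes is needed when queries are random perturbations of database items. In this model, no database is harder for hashing than a uniform one.

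- Theorem 1 proves (1) for every database, as a bound on the $m$-th moment over queries. It gives an exact, deterministic index with linear storage and query exponent $1-1/m$.
- Theorem 2, the main result, attains the full storage–time curve of uniform codes on every database.
- Theorem 3 shows that no hashing scheme beats this curve on uniform codes, even if it is trained on half of the data.

### 1.1 Background: Problem and Related Work

The database $\mathcal H$ is a list of $n$ codes in $\{0,1\}^q$, with repetitions allowed. Hamming distance is written $d$, and $\log$ is to base 2. An *$r$-neighbor* of $y$ is a database code within distance $r$ of $y$, and $N(y)$ is the number of them.

A *noisy query* $Y$ of radius $r$ is formed by choosing a uniformly random *source* $X\in\mathcal H$ and flipping a uniformly random set of $r$ bits. Thus

$$
\Pr[Y=y]\ \le\ \frac{N(y)}{n\binom qr}.\tag{2}
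$$

We want all $r$-neighbors of $Y$, which include its exact nearest neighbor, and we want them quickly when $N(Y)$ is small. No gap between the nearest and second nearest distances is assumed.

Define the rate $R$ and the radius $\delta_0<1/2$ by

$$
R=\frac{\log n}{q},\qquad H(\delta_0)=1-R .
$$

On uniform data, $\delta_0q$ is the typical nearest neighbor distance. By (2), noisy queries of any larger relative radius typically have exponentially many neighbors, whatever the database. Uniform data at radius $\delta_0q$ is therefore our benchmark. With $s=\log n$, the bound (1) at this radius is $2m\,n^{1-1/m}$.

Best-match search goes back to Minsky and Papert [2]. Hashing exponents for random data have been obtained for Elias's algorithm [3], for overlapping substrings [4], and for buckets shaped like Hamming balls [5, 6]. These analyses use the randomness of the database.

For *approximate* search, Andoni and Razenshteyn [7] and Andoni et al. [8] showed that data-dependent hashing attains the exponents of random instances on all inputs. Theorem 2 is a counterpart for noisy queries, with no approximation factor and with exponents that are sharp at each code length $q=\Theta(\log n)$.

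Other analyses of hashing give bounds in terms of the distance profile around the query [9, 10]. We know of none that recovers the uniform exponents on all databases. For adversarial queries in logarithmic dimension, small savings in the exponent are known for batch nearest neighbors [11] and for partial match [12, 13]. Semi-random models were studied in [14], for data near a low-dimensional subspace. The closest precedent in our model is Evseev's theorem [15], which decodes every *linear* code with nearly optimal error probability in time about $n^{1-R}$. Our results need no algebraic structure.

Several ingredients are borrowed. The probing order in Section 2 is that of the threshold algorithm [17], and unequal substring radii appear in [18]. The bound $n^{1-1/m}k^{1/m}$ is Fagin's [16] for independent random lists. The tree search in Section 4 is the beam search of sequential decoding [19]. Inequalities like Proposition 1 underlie [20, 21], and Theorem 3 follows the list-of-points method of [8, 22]; we prove both for completeness. What is new is the moment bound for arbitrary data, the trained score and its analysis, and the comparison of noise levels in Proposition 2.

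Section 2 treats multi-index hashing. Section 3 states the optimal trade-off. Sections 4 and 5 construct and analyze the index, and Section 6 proves the lower bound.

## 2 Balanced Multi-Index Hashing

We keep the $m$ hash tables of [1], with any fixed assignment of bits to substrings. Only the order of probing changes.

### 2.1 Adaptive Substring Radii

Equal radii can fail on arbitrary data. If one substring is constant over the database, then all $n$ codes are tested whenever that substring receives fewer than $\lfloor r/m\rfloor$ of the errors. We therefore give every table the same amount of work.

Table $j$ visits its $2^s$ buckets in order of increasing distance from the query substring $y^{(j)}$. An *operation* either looks up the next bucket or tests the next code in the current bucket. Let $t_j$ be the distance of the bucket to which the next operation of table $j$ belongs, with $t_j=\infty$ if none remains.

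> **Algorithm 1. Balanced search for the $r$-neighbors of $y$.**
> 1. While $t_1+\dots+t_m\le r$, perform one operation in each table.
> 2. Report the tested codes that are within distance $r$ of $y$.

An untested code differs from $y$ in at least $t_j$ bits of substring $j$, for every $j$. At termination its distance exceeds $r$, so the algorithm is always exact.

### 2.2 Run-Time on an Arbitrary Database

Let $\mathrm{cost}(y)$ be the total number of operations.

**Theorem 1.** *For every database and every $1\le r\le q/2$,*

$$
\Big(2^{-q}\sum_{y}\mathrm{cost}(y)^m\Big)^{1/m}\ \le\ m\left(1+\frac n{2^s}\right)2^{sH(r/q)}.\tag{3}
$$

*If $s=\log n$, then for a noisy query of radius $r$ and every $k$,*

$$
\mathbb E\big[\mathrm{cost}(Y)\,\mathbf 1\{N(Y)\le k\}\big]\ \le\ 2m\,\big((q+1)k\big)^{1/m}\,n^{1-1/m}.\tag{4}
$$

*Proof.* Put $\theta=r/(q-r)\le1$. Let $n_{j,z}$ be the number of codes in bucket $z$ of table $j$, and define

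$$
Z_j(y^{(j)})=\sum_{z\in\{0,1\}^s}(1+n_{j,z})\,\theta^{\,d(z,y^{(j)})}.
$$

Suppose the loop runs $D(y)$ times, and take the values $t_j$ just before its last round. They sum to at most $r$. All $D(y)$ operations of table $j$ belong to buckets at distance at most $t_j$, so $D(y)\le\theta^{-t_j}Z_j(y^{(j)})$. Multiplying over $j$ gives

$$
D(y)^m\le\theta^{-r}\prod_j Z_j(y^{(j)}).
$$

The sum of $Z_j$ over its argument is $(2^s+n)(1+\theta)^s$, whatever the database. Since the substrings are disjoint,

$$
\sum_yD(y)^m\le(2^s+n)^m\,\theta^{-r}(1+\theta)^q=(2^s+n)^m\,2^{qH(r/q)} .
$$

As $\mathrm{cost}(y)=mD(y)$, this is (3).

Now let $2^s=n$. By (2) and $\binom qr\ge2^{qH(r/q)}/(q+1)$,

$$
\mathbb E\big[D(Y)^m\,\mathbf 1\{N(Y)\le k\}\big]\le(q+1)k\,(2n)^m/n .
$$

Jensen's inequality gives (4). ∎

The exponent in (4) is attained on uniform data at $r=\lfloor\delta_0q\rfloor$, because some table must look up every bucket within distance $\lfloor r/m\rfloor$.

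For nearest neighbor search, $r$ need not be known. One stops when $\sum_jt_j$ reaches the best distance found. If an $r$-neighbor exists, this happens no later than in Algorithm 1.

## 3 The Optimal Trade-off

Substring tables are not the best hashing scheme even for uniform codes, and more storage buys more speed. We now ask for the best exponents that can be guaranteed on all databases.

A *hashing scheme* first selects at most $n/2$ database positions for training, without looking at the codes. From the training codes and its own random bits it determines pairs of sets $A_i,B_i\subseteq\{0,1\}^q$. Bucket $i$ holds the database codes that lie in $A_i$, and a query $y$ opens that bucket when $y\in B_i$. The codes in opened buckets are the *candidates*.

The lower bound charges only for bucket entries, lookups and candidate tests. The upper bound charges for all storage and computation.

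### 3.1 The Trade-off Curve

For $0<a\le1/2$ and $0\le\gamma\le2a(1-a)$, let $Q_{a,\gamma}$ be the law of two bits that each equal 1 with probability $a$ and that differ with probability $\gamma$:

$$
(Q_{00},Q_{01},Q_{10},Q_{11})=\Big(1-a-\frac\gamma2,\ \frac\gamma2,\ \frac\gamma2,\ a-\frac\gamma2\Big).
$$

We also write $H$ for the entropy of a distribution. The mutual information of the two bits is

$$
J(a,\gamma)=2H(a)-H(Q_{a,\gamma}).
$$

Its derivative in $\gamma$ is $-\frac12\log\frac{Q_{00}Q_{11}}{Q_{01}Q_{10}}$, so it decreases strictly from $H(a)$ to 0 on the stated range.

From now on $R\in(0,1)$ is fixed, $n=\lfloor2^{Rq}\rfloor$, and $q$ is large. For $0\le\gamma_0\le2\delta_0(1-\delta_0)$, define

$$
\sigma=J(\delta_0,\gamma_0),\qquad \tau=R+\sigma-J(\tfrac12,\gamma_0)=\sigma+H(\gamma_0)-H(\delta_0).\tag{5}
$$

**Theorem 2.** *For every $\gamma_0$ and $\varepsilon>0$ there are $\eta>0$ and a hashing scheme such that, for every database:*

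*(a) the expected storage and construction time are at most $n\,2^{(\sigma+\varepsilon)q}$;*

*(b) every query takes expected time at most $2^{(\tau+\varepsilon)q}$;*

*(c) for every $r\le q/2$, the expected number of $y\in\{0,1\}^q$ for which some $r$-neighbor is not a candidate is at most $2^{-\eta q}\,n\binom qr$.*

Expectations are over the construction only. By (2) and (c), the probability that a noisy query has at most $k$ neighbors and that any of them is missed is at most $k2^{-\eta q}$. The scheme is not told the radius.

**Theorem 3.** *Let the database codes be independent and uniform, and let $r=\lfloor\delta_0q\rfloor$. Suppose a hashing scheme has expected storage at most $n2^{\sigma q+o(q)}$ and makes the source of a noisy query a candidate with probability at least $2/3$. Then its expected query cost is at least $2^{\tau q-o(q)}$.*

In this instance $\mathbb E N(Y)\le2$, so any scheme satisfying (c) meets the success requirement. Thus (5) is the optimal trade-off over all databases, and uniform codes are extremal at every point of it.

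On uniform data the curve is familiar. Its endpoint $\sigma=0$ is Elias's scheme, its endpoint $\tau=0$ is the full lookup table, and $\gamma_0=\delta_0$ gives the exponent of May and Ozerov [6]. Table 1 lists values near the code lengths used in [1].

| $q/\log n$ | Theorem 1, linear storage | Theorem 2, storage $n^{1+\varepsilon}$ | Theorem 2, storage $n^{1+\rho}$ |
|:-:|:-:|:-:|:-:|
| 2 | 0.50 | 0.43 | 0.19 |
| 4 | 0.75 | 0.69 | 0.34 |
| 8 | 0.88 | 0.84 | 0.47 |

*Table 1. Exponents $\rho$, rounded up, for query time $n^\rho$ on an arbitrary database.*

### 3.2 An Inequality for Two Bits

Both theorems rest on one inequality. Write $\bar u=(-1)^u$ for a bit $u$. Every positive distribution on two bits has the form

$$
Q(u,y)\propto\exp(h_1\bar u+h_2\bar y+K\bar u\bar y),
$$

where

$$
e^{4h_1}=\frac{Q_{00}Q_{01}}{Q_{10}Q_{11}},\qquad e^{4h_2}=\frac{Q_{00}Q_{10}}{Q_{01}Q_{11}},\qquad e^{4K}=\frac{Q_{00}Q_{11}}{Q_{01}Q_{10}}.
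$$

Call $Q$ *admissible* if all three ratios exceed 1. Let $Q_1,Q_2$ be its marginals, and let $\Delta=Q_{01}+Q_{10}$.

**Proposition 1.** *For admissible $Q$ there are $\lambda>0$ and $c_1,c_2\in(0,1)$, with $c_1+c_2>1$, such that all distributions $f,g$ on one bit satisfy*

$$
\sum_{u,y}f(u)^{c_1}g(y)^{c_2}\,2^{-\lambda(\mathbf 1\{u\ne y\}-\Delta)}\le2^{\kappa},
\qquad \kappa=H(Q)-c_1H(Q_1)-c_2H(Q_2).\tag{6}
$$

*If $Q_{01}=Q_{10}$, then $c_1=c_2$.*

*Proof.* Let

$$
\phi(z)=\frac12\ln\frac{\cosh(z+K)}{\cosh(z-K)},\qquad\text{so that}\qquad \phi'(z)=\frac{\sinh2K}{\cosh2z+\cosh2K}.
$$

The function $\phi$ is odd and increasing. For $z>0$ it is concave and satisfies $0<\phi(z)<z$. The marginals of $Q$ are

$$
Q_1(u)\propto e^{(h_1+\phi(h_2))\bar u},\qquad Q_2(y)\propto e^{(h_2+\phi(h_1))\bar y}.
$$

Set

$$
c_1=\frac{h_1}{h_1+\phi(h_2)},\qquad c_2=\frac{h_2}{h_2+\phi(h_1)},\qquad \lambda=2K\log e .
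$$

Then $c_i>h_i/(h_1+h_2)$, so $c_1+c_2>1$. If $Q_{01}=Q_{10}$, then $h_1=h_2$ and $c_1=c_2$.

At $(f,g)=(Q_1,Q_2)$ the summands in (6) are proportional to $Q$. Taking logarithms and averaging under $Q$ shows that they sum to $2^\kappa$. It remains to show that this pair is a maximizer.

By continuity we may take $f(u)\propto e^{z\bar u/c_1}$ with $z$ real. By Hölder's inequality, the best $g$ for this $f$ is $g(y)\propto e^{\phi(z)\bar y/(1-c_2)}$. Up to an additive constant, the natural logarithm of the resulting sum is the even function

$$
\Phi(z)=(1-c_2)\ln\sum_y\cosh(z+K\bar y)^{1/(1-c_2)}-c_1\ln\cosh(z/c_1).
$$

Put $z'=c_2\phi(z)/(1-c_2)$. The law proportional to $\exp(z\bar u+z'\bar y+K\bar u\bar y)$ has second marginal $g$. Computing its mean of $\bar u$ in two ways gives

$$
\sum_yg(y)\tanh(z+K\bar y)=\tanh\big(z+\phi(z')\big).
$$

Hence $\Phi'(z)=\tanh(z+\phi(z'))-\tanh(z/c_1)$, which has the sign of $\phi(z')-(1/c_1-1)z$.

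This last expression is concave for $z\ge0$. It vanishes at $z=0$ and at $z=h_1$, where $z'=h_2$. It is therefore nonnegative on $[0,h_1]$ and nonpositive afterwards. So $\Phi$ is maximal at $h_1$, where $(f,g)=(Q_1,Q_2)$. ∎

## 4 Hashing with a Trained Tree

Each code is filed under random *centers* that look like noisy copies of it, at the same noise level as the query. The centers are arranged in a tree, and the training codes supply a model that predicts each bit of a center from the earlier bits. A query has the same distribution as a center of its source. Along the correct branch, the model therefore predicts the bits of the query as well as it predicts the bits of the center. The search ranks branches using both predictions.

### 4.1 Parameters

By continuity of (5), it suffices to prove Theorem 2 for $\gamma_0$ in the interior of its range. We first build an index for one noise level $\delta\in(0,\delta_0]$ with $H(\delta)>\sigma$. Section 5.4 covers all radii.

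Fix a small constant $0<\nu<\min\{R,H(\delta)-\sigma\}$. Define $\gamma\in(0,2\delta(1-\delta))$ and $a,\delta'\in(\delta,1/2)$ by

$$
J(\delta,\gamma)=\sigma,\qquad H(a)=H(\delta)+R-\nu,\qquad H(\delta')=H(\delta)+\nu,
$$

and put

$$
\tau'=R+\sigma-J(a,\gamma).
$$

The law $Q_{a,\gamma}$ is admissible and symmetric. Proposition 1 gives $c=c_1=c_2\in(1/2,1)$, a constant $\lambda$, and $\kappa=(2-2c)H(a)-J(a,\gamma)$.

We will need that, for $0\le t\le q$,

$$
(2c-1)\big(Rq+tH(\delta)\big)+\kappa t\ \le\ \tau'q+t\big(H(\delta)-\sigma\big).\tag{7}
$$

To see this, take $f=g=\mathrm{Bernoulli}(\delta)$ in (6) and apply Jensen's inequality under $Q_{\delta,\gamma}$. This gives

$$
\kappa\ge H(Q_{\delta,\gamma})-2cH(\delta)=(2-2c)H(\delta)-\sigma .
$$

So the left side of (7) minus its right side is nondecreasing in $t$. At $t=q$ that difference is $-(2-2c)\nu q<0$.

### 4.2 Building the Tree

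Split the coordinates into $b=\lceil1/\nu\rceil$ blocks of $\ell=q/b$ bits. We assume divisibility for notation; block lengths differing by one bit work in the same way.

A *node* of depth $j$ is a sequence $v=(u^{(1)},w_1,\dots,u^{(j)},w_j)$, with $u^{(i)}\in\{0,1\}^\ell$ and integers $0\le w_i\le\ell$. Its *cell* consists of all $x$ with $d(x^{(i)},u^{(i)})=w_i$ for every $i\le j$.

Select each database position for training independently with probability $2^{-\nu q}$, keeping at most $n/2$ of them. Let $n'$ be the number of training codes. Let $n_v$ and $n'_v$ count the database codes and the training codes in the cell of $v$. Call $v$ *heavy* if $n'_v\ge q^2$, and *light* otherwise. Ancestors of heavy nodes are heavy.

There are $2^{O(q)}$ nodes. By Chernoff bounds, the following hold with probability $1-2^{-\Omega(q^2)}$: every training count with mean at least $q^2/2$ is within a factor 2 of its mean, and every other training count is below $q^2$. Then the root is heavy, and

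$$
v\text{ heavy}\ \Rightarrow\ n_v\ge2^{\nu q}\ \text{ and }\ \frac{n'_v}{n'}\ge\frac{n_v}{4n};
\qquad v\text{ light}\ \Rightarrow\ n_v\le2q^2\,2^{\nu q}.\tag{8}
$$

We fix such a training set. The exceptional event is negligible in all our expectations, since the quantities concerned are at most $2^{O(q)}$.

For each block $i$, give every word of $\{0,1\}^\ell$ an independent uniform label in $[0,1]$. The *centers* of block $i$ are the words whose label is at most

$$
\pi=2^{-\ell(H(\delta)-\sigma-\nu)}.
$$

The *tree* consists of the root and every node such that its parent is heavy, each $u^{(i)}$ is a center, and each $w_i\le\delta'\ell$. The buckets are the cells of the light nodes of the tree.

For a heavy node $v$ of depth $j<b$, define a distribution $P_v$ on $\{0,1\}^\ell$ as follows. Choose a random training code in the cell of $v$, take its block $j+1$, and flip each bit independently with probability $\delta$. If $v$ is in the tree, we store the probabilities of all prefixes under $P_v$.

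### 4.3 Searching the Tree

Let $v$ be a node of depth $j$ with a heavy parent. Put $t=j\ell$, and let $u_1,\dots,u_t$ be the bits of its words. If position $i$ lies in block $j'+1$, let $f_i$ be the conditional law of that bit given the earlier bits of $u^{(j'+1)}$, under the distribution $P_{v'}$ of the depth-$j'$ ancestor $v'$.

The law $f_i$ depends only on $u_1,\dots,u_{i-1}$ and on the distances $w$ of earlier blocks. Its two values lie in $[\delta,1-\delta]$. The *score* of $v$ for a query $y$ is

$$
S(v,y)=\prod_{i=1}^{t}f_i(u_i)^c\,f_i(y_i)^c\;2^{-\lambda(\mathbf 1\{u_i\ne y_i\}-\gamma)-\kappa}.
$$

> **Algorithm 2. Tree search for query $y$.**
> 1. Set the beam to $\{\text{root}\}$, and let $T=\lceil2^{(\tau'+3\nu)q}\rceil$.
> 2. For $j=1,\dots,b$, examine all tree children of the nodes in the beam. Open the bucket of every light child. Replace the beam by the $T$ heavy children of highest score, or by all of them if there are fewer.
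> 3. Compute the distance from $y$ to every candidate.

The buckets opened depend only on $y$, the training codes and the labels. This is therefore a hashing scheme in the sense of Section 3. The analysis has exponential slack, so it is enough to compute scores to within a constant factor.

## 5 Performance Analysis

### 5.1 The Hardest Noise Level

We first show that $\tau'$ is at most $\tau$, up to an error that vanishes with $\nu$. This step is what singles out uniform codes. Below, $H^{-1}$ takes values in $[0,1/2]$.

**Proposition 2.** *With $\delta\le\delta_0$ and $J(\delta,\gamma)=J(\delta_0,\gamma_0)$ as above, every $0\le z<R$ satisfies*

$$
J\big(H^{-1}(H(\delta)+z),\gamma\big)\ \ge\ J\big(H^{-1}(H(\delta_0)+z),\gamma_0\big).\tag{9}
$$

*Proof.* For the moment treat $a$ and $\gamma$ as variables, with $0<a<1/2$ and $0<\gamma<2a(1-a)$. The pair $(h,J)=(H(a),J(a,\gamma))$ is a smooth coordinate system, with range $0<J<h<1$. Let $F(h,J)$ be the slope $dJ/dh$ along a curve of constant $\gamma$. We claim that $F_h\le0$.

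We use natural logarithms for this claim, which does not affect signs. Introduce coordinates $0<\omega<\xi$ by

$$
1-2a=\tanh\xi,\qquad\frac{1-2a}{1-\gamma}=\tanh(\xi+\omega).
$$

Then

$$
\gamma=\frac{\sinh\omega}{\cosh\xi\,\sinh(\xi+\omega)},\qquad
\frac{Q_{00}}{Q_{11}}=e^{2(\xi+\omega)},\qquad
2\sqrt{Q_{00}Q_{11}}=\frac{\tanh\xi}{\sinh(\xi+\omega)}.
$$

Differentiating the entropies gives

$$
\frac{dh}{da}=2\xi,\qquad\frac{\partial J}{\partial a}=2(\xi-\omega),\qquad\frac{\partial J}{\partial\gamma}=-\ln\frac{\sinh\xi}{\sinh\omega}.
$$

Thus $F=1-\omega/\xi$. At fixed $a$, both $F$ and $J$ decrease with $\gamma$, so $F_J>0$.

Let $\mathcal D=\xi\partial_\xi+\omega\partial_\omega$. Then $\mathcal DF=0$ and $\mathcal Dh<0$. With $\psi(x)=x\coth x$, the chain rule gives

$$
\mathcal DJ=-\frac{\xi(\xi-\omega)}{\cosh^2\xi}
+\gamma\,\big[\xi\tanh\xi+\psi(\xi+\omega)-\psi(\omega)\big]\,\ln\frac{\sinh\xi}{\sinh\omega}.\tag{10}
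$$

The function $\psi$ is convex, since $\psi''(x)=2(x\coth x-1)/\sinh^2x\ge0$. Therefore

$$
\psi(\xi+\omega)-\psi(\omega)\le\psi(2\xi)-\psi(\xi)=\xi\tanh\xi .
$$

The function $\coth$ is also convex on $(0,\infty)$, so the trapezoid bound gives

$$
\ln\frac{\sinh\xi}{\sinh\omega}=\int_\omega^\xi\coth x\,dx\le(\xi-\omega)\,\frac{\sinh(\xi+\omega)}{2\sinh\xi\,\sinh\omega}.
$$

Substituting these two bounds and the formula for $\gamma$, the second term of (10) is at most $\xi(\xi-\omega)/\cosh^2\xi$. Hence $\mathcal DJ\le0$. From $0=F_h\,\mathcal Dh+F_J\,\mathcal DJ$ we obtain $F_h\le0$, as claimed.

Let $j_1(z)$ and $j_0(z)$ be the left and right sides of (9). They agree at $z=0$, and

$$
j_0'=F\big(H(\delta_0)+z,j_0\big),\qquad
j_1'=F\big(H(\delta)+z,j_1\big)\ge F\big(H(\delta_0)+z,j_1\big).
$$

Since $F$ is smooth, the comparison principle for ordinary differential equations gives $j_1\ge j_0$. ∎

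Taking $z=R-\nu$ yields

$$
\tau'\le R+\sigma-J\big(H^{-1}(1-\nu),\gamma_0\big),\tag{11}
$$

and the right side tends to $\tau$ as $\nu\to0$.

### 5.2 Run-Time and Storage Complexity

At each of $b$ levels, the search examines at most $T\,2^\ell(\ell+1)$ children. By (8), each opened bucket has at most $2q^22^{\nu q}$ entries. As $\ell\le\nu q$, the query time is at most $2^{(\tau'+5\nu)q}\,\mathrm{poly}(q)$.

For a given code and block, the expected number of centers within distance $\delta'\ell$ is at most $\pi2^{\ell H(\delta')}=2^{\ell(\sigma+2\nu)}$. The labels of different blocks are independent. So each code lies, in expectation, in the cells of at most $(b+1)2^{(\sigma+2\nu)q}$ tree nodes.

We build the tree from the root down. Passing a code to the children of a node, and adding its contribution to $P_v$, takes $2^\ell\,\mathrm{poly}(q)$ time. Every heavy node contains a code, so this also pays for its table and its children. The expected storage and construction time are at most $n2^{(\sigma+3\nu)q}\,\mathrm{poly}(q)$.

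By (11), a sufficiently small $\nu$ gives parts (a) and (b) of Theorem 2.

### 5.3 Finding the Source

In this subsection the query $Y$ is obtained from a random source $X$ by flipping bits *independently* with probability $\delta$. Let

$$
W(y\mid x)=\delta^{d(x,y)}(1-\delta)^{q-d(x,y)},\qquad p(y)=\frac1n\sum_{x\in\mathcal H}W(y\mid x).
$$

We also write $p(y^t)$ for the probability of a prefix $y^t$ of length $t$. Call $y$ *crowded* if $p(y)\ge2^{\nu q/2-qH(\delta)}/n$.

**Proposition 3.** *The probability that $Y$ is not crowded and $X$ is not a candidate is $2^{-\Omega(q)}$, uniformly over all databases.*

*Proof.* Write $A\preceq B$ if $\Pr[A>2^{\eta'q}B]\le2^{-\Omega(q)}$ for every fixed $\eta'>0$. Write $A\asymp B$ if this holds in both directions. These relations are transitive and are preserved by products and by fixed positive powers. "With high probability" means with probability $1-2^{-\Omega(q)}$. All constants are independent of the database.

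*Step 1: a branch containing the source.* Write $Y=X\oplus E$. Draw $E'$ so that the pairs $(E_i,E'_i)$ are independent with law $Q_{\delta,\gamma}$.

In block $i$, let $\mathcal T_i$ be the set of words $u$ for which $(E^{(i)},u\oplus X^{(i)})$ has the same counts of the four bit pairs as $(E^{(i)},E'^{(i)})$. Given $X$, $Y$ and these sets, the blocks of $X\oplus E'$ are independent and uniform on the sets $\mathcal T_i$.

Let $U^{(i)}$ be the word of $\mathcal T_i$ with the smallest label. By symmetry, $(X,Y,U)$ has the same law as $(X,Y,X\oplus E')$. The labels remain independent of $(X,Y)$.

The size of $\mathcal T_i$ is a product of two binomial coefficients. By Hoeffding's inequality and Stirling's formula,

$$
|\mathcal T_i|\succeq2^{\ell H(E'_1\mid E_1)}=2^{\ell(H(\delta)-\sigma)}.
$$

Given $\mathcal T_i$, the word $U^{(i)}$ fails to be a center with probability at most $e^{-\pi|\mathcal T_i|}$. So, with high probability, every $U^{(i)}$ is a center and every $w_i=d(X^{(i)},U^{(i)})$ is at most $\delta'\ell$.

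Let $V_j=(U^{(1)},w_1,\dots,U^{(j)},w_j)$. Its cell contains $X$. With high probability, it belongs to the tree whenever its parent is heavy.

*Step 2: the total score.* Fix $j$ and put $t=j\ell$. Let $S_j(y)$ be the sum of $S(v,y)$ over *all* heavy nodes of depth $j$, whether or not they are in the tree. It does not depend on the labels.

By (6) with $f=g=f_i$, the $i$-th factor of the score sums to at most 1 over $(u_i,y_i)$. Sum from the last coordinate backwards, allowing $\ell+1$ values for each distance $w$. This gives $\sum_{y^t}S_j(y)\le(\ell+1)^j$. Since $j\le b$ is bounded, Markov's inequality yields

$$
S_j(Y)\preceq p(Y^t).\tag{12}
$$

*Step 3: the center and the query are equally likely.* Given $X$, the vectors $U^t$ and $Y^t$ have the same law, and each has independent bits. Flipping one bit changes $\log p$ by at most $\log\frac{1-\delta}\delta$. By McDiarmid's inequality, $\log p(U^t)$ and $\log p(Y^t)$ concentrate around the same conditional mean. Thus

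$$
p(U^t)\asymp p(Y^t).\tag{13}
$$

For a node $v$ of depth $j$, let $W_v=\prod_{i\le j}\delta^{w_i}(1-\delta)^{\ell-w_i}$. The probability that $V_j=v$ is $p_v=n_vW_v/n$. We have $p_{V_j}\le p(U^t)$ and $\mathbb E[p(U^t)/p_{V_j}]\le(\ell+1)^j$. Hoeffding's inequality gives $W_{V_j}\asymp2^{-tH(\delta)}$. Therefore

$$
p(U^t)\asymp p_{V_j}\asymp\frac{n_{V_j}}n\,2^{-tH(\delta)}.\tag{14}
$$

*Step 4: the score of the correct branch.* If $v'=(v,u,w)$ is a child of a heavy node $v$, then by definition

$$
P_v(u)\ge\frac{n'_{v'}}{n'_v}\,\delta^w(1-\delta)^{\ell-w}.
$$

On the event that $V_j$ is heavy, multiply these bounds along the branch and use (8) and (14):

$$
\prod_{i\le t}f_i(U_i)\ \ge\ \frac{n'_{V_j}}{n'}W_{V_j}\ \ge\ \frac{p_{V_j}}4\ \succeq\ p(U^t).
$$

For the next estimate, take $f_i$ to be uniform after the branch has reached a light node. Given $X$ and the first $i-1$ bits of $U$ and $Y$, the law $f_i$ is fixed and the pair $(U_i,Y_i)$ is exchangeable. The terms $\log f_i(Y_i)-\log f_i(U_i)$ are thus bounded martingale differences. By Azuma's inequality,

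$$
\prod_{i\le t}f_i(Y_i)\asymp\prod_{i\le t}f_i(U_i).
$$

Also, $d(U^t,Y^t)$ concentrates around $\gamma t$. On the event that $V_j$ is heavy, it follows that $S(V_j,Y)\succeq p(U^t)^{2c}\,2^{-\kappa t}$.

Now use (12) and (13), then (14) with $n_{V_j}\ge1$ and $2c>1$, and finally (7). On the same event,

$$
\frac{S(V_j,Y)}{S_j(Y)}\ \succeq\ p(U^t)^{2c-1}2^{-\kappa t}
\ \succeq\ 2^{-(2c-1)(Rq+tH(\delta))-\kappa t}
\ \ge\ 2^{-\tau'q-t(H(\delta)-\sigma)}.\tag{15}
$$

*Step 5: the branch stays in the beam.* Call a heavy node of depth $j$ a *contender* if its share of $S_j(Y)$ is at least $2^{-(\tau'+\nu)q-t(H(\delta)-\sigma)}$. The number of contenders is at most the reciprocal of this threshold.

The set of contenders does not depend on the labels, and each contender is in the tree with probability at most $\pi^j$. The expected number in the tree is thus at most $2^{(\tau'+2\nu)q}$. By Markov's inequality, it exceeds $T$ with probability at most $2^{-\nu q}$.

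By (15), with high probability $V_j$ is a contender whenever it is heavy. Take a union bound over the $b$ levels. By induction on $j$, every heavy $V_j$ is then retained in the beam.

If some $V_j$ is light, the first such node is opened and $X$ is a candidate. Otherwise $n_{V_b}\ge2^{\nu q}$ by (8). In that case (13) and (14) show that $Y$ is crowded, except with probability $2^{-\Omega(q)}$. ∎

### 5.4 All Neighbors and All Radii

We now prove part (c) of Theorem 2. Since $p$ sums to 1, at most $n2^{qH(\delta)-\nu q/2}$ queries are crowded. Proposition 3 says that, for some $\eta_1>0$,

$$
\mathbb E\sum_{y\text{ not crowded}}\ \ \sum_{x\in\mathcal H\text{ missed by }y}W(y\mid x)\ \le\ n\,2^{-\eta_1q}.
$$

Suppose $|r/q-\delta|<\zeta$. Every $r$-neighbor $x$ of $y$ has

$$
W(y\mid x)\ge\delta^r(1-\delta)^{q-r}\ge2^{-qH(\delta)-O(\zeta q)}.
$$

So the expected number of uncrowded queries that miss any $r$-neighbor is at most $n2^{qH(\delta)-\eta_1q+O(\zeta q)}$. Moreover, $\binom qr\ge2^{qH(\delta)-O(\zeta q)}/(q+1)$. For a small enough constant $\zeta$, part (c) follows for these $r$. The index built for $\delta$ therefore serves an open interval of relative radii around $\delta$.

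The remaining cases are simple.

- If $H(\delta)\le\sigma$, store each code under every word within distance $(\delta+\zeta)q$ of it. For small $\zeta$ this meets the storage bound, and one lookup finds all neighbors.
- For relative radii near 0, enumerate the Hamming ball around the query in a single hash table. This meets the time bound.

By compactness, finitely many of these indices serve all relative radii in $[0,\delta_0+\zeta]$, for some $\zeta>0$. We build and search all of them. For $(\delta_0+\zeta)q<r\le q/2$ we have $n\binom qr\ge2^{q+\Omega(q)}$, so (c) holds automatically. This proves Theorem 2. ∎

## 6 Optimality on Uniform Codes

We prove Theorem 3. First let $\gamma_0$ be in the interior of its range. Apply Proposition 1 to

$$
(Q_{00},Q_{01},Q_{10},Q_{11})=\Big(1-\delta_0-\frac{\gamma_0}2,\ \frac{\gamma_0}2,\ \delta_0-\frac{\gamma_0}2,\ \frac{\gamma_0}2\Big).
$$

This law is admissible because $\delta_0<1/2$ and $\gamma_0<2\delta_0(1-\delta_0)$. Its marginals have parameters $\delta_0$ and $\gamma_0$. It has $\Delta=\delta_0$ and entropy $2H(\delta_0)-\sigma$.

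Inequality (6) extends to distributions $f,g$ on $\{0,1\}^q$, with weight $2^{-\lambda(d(x,y)-\delta_0q)}$ and bound $2^{\kappa q}$. To see this, factor $f$ and $g$ into conditional laws and sum from the last coordinate backwards.

Take $f$ and $g$ uniform on sets $A$ and $B$, of densities $\alpha$ and $\beta$. Pairs at distance $r\le\delta_0q$ have weight at least 1, so $A\times B$ contains at most $|A|^{c_1}|B|^{c_2}2^{\kappa q}$ of them. Let $e(A,B)$ be their fraction among all $2^q\binom qr$ pairs at distance $r$. By (5),

$$
\kappa+c_1+c_2-1-H(\delta_0)=(c_1+c_2-1)R-\Lambda,\qquad\text{where }\Lambda=(1-c_2)\sigma+c_2\tau .
$$

Since $0<c_1+c_2-1<c_2$, we obtain

$$
e(A,B)\le\alpha^{1-c_2}\beta^{c_2}(n\alpha)^{c_1+c_2-1}\,2^{-\Lambda q+o(q)}
\le\alpha^{1-c_2}\big[\beta(1+n\alpha)\big]^{c_2}\,2^{-\Lambda q+o(q)}.\tag{16}
$$

Consider a hashing scheme with expected storage $M$ and expected query cost $C$. Let $\alpha_i,\beta_i$ be the densities of its sets $A_i,B_i$. Conditional on the training codes and the random bits, at least $n/2$ database codes remain independent and uniform. With probability at least $1/2$, the source is one of them. In that case the query is uniform and independent of the other codes. Hence, for $n\ge6$,

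$$
M\ge\frac n2\,\mathbb E\sum_i\alpha_i,\qquad
C\ge\frac16\,\mathbb E\sum_i\beta_i(1+n\alpha_i),\qquad
\mathbb E\sum_ie(A_i,B_i)\ge\frac23-\frac12 .
$$

Sum (16) over the buckets, take expectations, and apply Hölder's inequality. This gives

$$
\Big(\frac M{n2^{\sigma q}}\Big)^{1-c_2}\Big(\frac C{2^{\tau q}}\Big)^{c_2}\ge2^{-o(q)},
$$

which proves the theorem for interior $\gamma_0$. The endpoint $\tau=0$ is trivial, and the endpoint $\sigma=0$ follows by continuity of (5). ∎

## 7 Conclusion

For noisy queries, the exponents derived for nearest neighbor search on uniform codes hold on every database. Multi-index hashing needs only a different probing order to inherit its uniform-data exponent. A trained tree of random centers attains the optimal hashing trade-off at every storage level.

The results have three limits. First, they bound the number of bad queries, so they do not protect against adversarial error patterns. Second, Algorithm 1 certifies its answer, whereas Algorithm 2 is correct only with high probability; we do not know whether the optimal curve can be reached with no misses at all. Third, Theorem 3 concerns hashing schemes only. Methods such as function inversion [23] lie outside that model.

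It would also be useful to find the hardest database at each fixed radius below $\delta_0q$, and to extend the argument to real-valued queries and asymmetric distances.

## References

[1] M. Norouzi, A. Punjani, D. J. Fleet. Fast exact search in Hamming space with multi-index hashing. arXiv:1307.2982; *IEEE TPAMI*, 2014.

[2] M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.

[3] R. L. Rivest. On the optimality of Elias's algorithm for performing best-match searches. *IFIP Congress*, 1974.

[4] D. Greene, M. Parnas, F. Yao. Multi-index hashing for information retrieval. *FOCS*, 1994.

[5] M. Dubiner. Bucketing coding and information theory for the statistical high-dimensional nearest-neighbor problem. *IEEE Trans. Inf. Theory*, 2010.

[6] A. May, I. Ozerov. On computing nearest neighbors with applications to decoding of binary linear codes. *EUROCRYPT*, 2015.

[7] A. Andoni, I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. *STOC*, 2015.

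[8] A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA*, 2017.

[9] T. D. Ahle, M. Aumüller, R. Pagh. Parameter-free locality sensitive hashing for spherical range reporting. *SODA*, 2017.

[10] M. Charikar, M. Kapralov, N. Nouri, P. Siminelakis. Kernel density estimation through density constrained near neighbor search. *FOCS*, 2020.

[11] J. Alman, R. Williams. Probabilistic polynomials and Hamming nearest neighbors. *FOCS*, 2015.

[12] A. Andoni, S. Jiang, O. Weinstein. A framework for building data structures from communication protocols. arXiv:2506.20761, 2025.

[13] K. Gajulapalli, A. Golovnev, S. King, S. Saraogi. Online orthogonal vectors revisited. arXiv:2605.04798, 2026.

[14] A. Abdullah, A. Andoni, R. Kannan, R. Krauthgamer. Spectral approaches to nearest neighbor search. *FOCS*, 2014.

[15] G. S. Evseev. Complexity of decoding for linear codes. *Problems of Information Transmission*, 1983.

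[16] R. Fagin. Combining fuzzy information from multiple systems. *J. Comput. Syst. Sci.*, 1999.

[17] R. Fagin, A. Lotem, M. Naor. Optimal aggregation algorithms for middleware. *J. Comput. Syst. Sci.*, 2003.

[18] J. Qin, Y. Wang, C. Xiao, W. Wang, X. Lin, Y. Ishikawa. GPH: Similarity search in Hamming space. *ICDE*, 2018.

[19] J. B. Anderson, S. Mohan. Sequential coding algorithms: A survey and cost analysis. *IEEE Trans. Commun.*, 1984.

[20] L. Yu. Gray–Wyner and mutual information regions for doubly symmetric binary sources and Gaussian sources. *IEEE Trans. Inf. Theory*, 2023.

[21] N. Kirshner, A. Samorodnitsky. A moment ratio bound for polynomials and some extremal properties of Krawchouk polynomials and Hamming spheres. *IEEE Trans. Inf. Theory*, 2021.

[22] E. Kirshanova, T. Laarhoven. Lower bounds on lattice sieving and information set decoding. *CRYPTO*, 2021.

[23] S. McCauley. Improved space-efficient approximate nearest neighbor search using function inversion. *ESA*, 2024.
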